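\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\relu}{ReLU}

\title{A dimension hierarchy for MPNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-dimensional feature vectors suffice for message-passing neural networks (MPNNs) to match the Weisfeiler--Leman test (Amir et al., 2023; Bravo et al., 2024). This has been taken as evidence that the dimension does not limit expressive power.

We prove that it does, as soon as one network has to classify the nodes of graphs of all sizes. For every $d$, some classifier is computed by a ReLU MPNN of dimension $d+1$ and by no MPNN of dimension $d$. The lower bound allows any number of layers, update networks of any size, exact real arithmetic, and any mixture of activations such as ReLU, sigmoid and GELU. We also show that the dimension needed to simulate all $T$-layer ReLU MPNNs is $\Theta(T)$, and we give a trade-off between dimension and number of layers that is tight for every fixed radius.
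\end{abstract}

\section{Introduction}

A message-passing neural network (MPNN) keeps a feature vector in $\R^d$ at every node of a graph. In each layer, a node feeds its own vector and the sum of its neighbors' vectors to a feed-forward network, which returns its next vector. The dimension $d$ is thus the memory of a node and also the bandwidth of an edge.

How large does $d$ have to be? This has mostly been studied through the ability to tell graphs apart, which is bounded by the Weisfeiler--Leman (WL) test~\cite{morris,xu}. On graphs with $n$ nodes, Morris et al.~\cite{morris} reach this bound with $d=O(n)$, and Aamand et al.~\cite{aamand} reach it with $d=O(\log n)$ and random weights. Amir et al.~\cite{amir} showed that $d=1$ is enough for every non-polynomial analytic activation, and Bravo, Kozachinskiy and Rojas~\cite{bravo} gave a short proof. The latter authors conclude that the dimension puts no restriction on expressive power, and they ask how it should be chosen.

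Telling inputs apart is only a first step towards computing something about them. A trained network is expected to give the right answers, also on graphs larger than those it was trained on. This is the subject of \emph{uniform} expressivity~\cite{barcelo,survey}, where one network has to compute a given node classifier on all graphs.

Does a bounded dimension suffice in this setting? There are good reasons to expect so. A real number can hold any amount of discrete information. Narrow feed-forward networks make up for their width by depth~\cite{hanin}. Three registers suffice to evaluate every arithmetic formula~\cite{benor}. We show that the answer is nevertheless negative, and that every single coordinate adds power.

\paragraph{Key contributions.}
Our lower bounds hold for all activations that approach affine functions quickly at $\pm\infty$. These include ReLU, leaky ReLU, ELU, sigmoid, tanh, softplus, SiLU and GELU.
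\begin{enumerate}
\item The main result is a hierarchy theorem.
\begin{theorem}\label{thm_main}
For every $d\ge1$ there is a node classifier that is computed by a ReLU MPNN of dimension $d+1$ and by no MPNN of dimension $d$.
\end{theorem}
We do not bound the number of layers, the size of the update networks, the weights or the precision. The errors occur on random graphs: every network of dimension $d$ misclassifies a constant fraction of the nodes in some stochastic block model, with probability tending to one.

\item Above the threshold, we determine how many layers a low dimension costs.
\begin{theorem}\label{thm_trade}
For all integers $b\ge1$ and $w\ge4b^2$ there is a node classifier, computed by a ReLU MPNN with $2b$ layers and dimension $bw+1$, with the following properties. No MPNN of dimension $d\le b$ computes it. For $b<d\le w$, the least number of layers of an MPNN of dimension $d$ that computes it lies between
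\[
\left(\frac{w}{20d}\right)^b\qquad\text{and}\qquad\left(\frac{27b^2w}{d}\right)^b .
\]
\end{theorem}

\item Every $T$-layer ReLU MPNN, however wide, can be simulated in dimension $3T+1$ (Proposition~\ref{prop_sim}). By Theorem~\ref{thm_trade}, dimension $\lfloor T/2\rfloor+1$ may be necessary. In the worst case, the required dimension is therefore proportional to the depth of the network being simulated.
\end{enumerate}

\paragraph*{Our technique.}
Counting bits is useless against real-valued features, so we count dimensions of vector spaces. On a block model with large degrees, every neuron is asymptotically constant or affine. Every feature then becomes a linear combination of counts of colored walks, where the color of a node records the regimes of its neurons. We construct a block model in which these counts are linearly independent and in which no further color can be created.

Our classifier nests wide sums and a function with a kink at zero. We show that a network can create such a kink only at a moment when it holds the argument of the kink. Assembling the argument takes many layers, and a partial result must be stored in the meantime. Repeating this at every level of nesting, we find a moment at which $b$ partial results and the label are stored together.

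The plan follows pebbling lower bounds~\cite{paterson,lengauer}. We detect a stored value by the fact that it is used before it is recomputed, which is a linear version of an idea of Dwork, Naor and Wee~\cite{dwork}. The saturation of activations on large random graphs was used earlier to prove zero-one laws for MPNNs~\cite{adamday}.

\paragraph*{Extensions and related work.}
Section~\ref{sec_ext} shows that the hierarchy is infinite already for two node labels. It also shows that the assumption on the update networks matters: if they may multiply features, all our classifiers can be computed in dimension three.

The closest earlier lower bounds are of two kinds. Loukas~\cite{loukas} bounds the product of depth and width for messages with a bounded number of bits, so his bounds can be escaped by adding layers or precision. Wagstaff et al.~\cite{wagstaff} and Amir et al.~\cite{amir} bound the dimension of injective encodings of multisets of real inputs. Their arguments are topological and need a continuum of labels.

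In the uniform setting, ReLU MPNNs compute all classifiers of graded modal logic~\cite{barcelo}. Separations are known between activation functions~\cite{benedikt,tonelli,boolean} and between aggregation functions~\cite{rosenbluth}, with the dimension left unrestricted. Khalife and Basu~\cite{khalife} show that no single piecewise polynomial MPNN matches the WL test on all graphs. Kojelis and Lutz~\cite{kojelis} show, under Schanuel's conjecture, that one-dimensional sigmoid MPNNs with integer weights do. To our knowledge, it was not known whether some fixed dimension suffices for all classifiers computed by ReLU MPNNs.

\section{Preliminaries}

Graphs are finite, simple and undirected, and each node $v$ has a label $\ell(v)$ from a finite set $L$. We write $A$ for the adjacency matrix, so $(Ag)(v)$ is the sum of a function $g$ over the neighbors of $v$. A \emph{node classifier} accepts or rejects each node of each graph.

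\paragraph{Activation functions.}
Every activation $\ba\colon\R\to\R$ is assumed to be locally Lipschitz and to have affine asymptotes $\ba_+,\ba_-$ with
\[
\ba(z)-\ba_\pm(z)=O(|z|^{-m})\quad\text{as } z\to\pm\infty,\text{ for every } m.
\]
We write $\ba'_\pm$ for their slopes. A \emph{feed-forward network} is a finite sequence of neurons. Each neuron applies its own activation to an affine function of the inputs and of the earlier neurons. The outputs are affine functions of the inputs and the neurons.

\paragraph{MPNNs.}
An MPNN of dimension $d$ with $T\ge1$ layers consists of an encoding $\mathbf e\colon L\to\R^d$ and feed-forward networks $U_0,\dots,U_{T-1}\colon\R^{2d}\to\R^d$. Its features are
\[
f^{(0)}(v)=\mathbf e(\ell(v)),\qquad
f^{(t+1)}(v)=U_t\bigl(f^{(t)}(v),\,(Af^{(t)})(v)\bigr).
\]
The layers in~\cite{morris,bravo} are the special case where $U_t$ is one layer of $d$ neurons. We call the $d$ coordinates \emph{registers}. The \emph{output} at $v$ is the first register of $f^{(T)}(v)$. The network is \emph{correct} at $v$ if the output is at least $1$ when $v$ is to be accepted, and at most $0$ otherwise. It \emph{computes} a classifier if it is correct at every node of every graph.

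\paragraph{Block models.}
A \emph{block model} is a finite set $I$ of labeled blocks with a matrix $A\in\R_{>0}^{I\times I}$ such that $\pi_iA_{ij}=\pi_jA_{ji}$ for some $\pi\in\R_{>0}^I$. A \emph{row} is any vector $\mu\in\R_{>0}^I$. We put $\mu(g)=\sum_j\mu_jg(j)$, and we write $A_i$ for the $i$th row of $A$.

To sample a graph with $n$ nodes, normalize $\sum_i\pi_i=1$ and give $(\pi_i+o(1))n$ nodes to block $i$, with the label of that block. Join nodes of blocks $i$ and $j$ independently with probability $\Delta A_{ij}/(\pi_jn)$. Here $\Delta=\Delta(n)$ is any function with $\Delta/\log n\to\infty$ that keeps these probabilities at most $1$. By the Chernoff bound, with probability tending to one,
\begin{equation}\label{eq_deg}
\text{every node of block $i$ has $(A_{ij}+o(1))\Delta$ neighbors in block $j$,}
\end{equation}
uniformly over the nodes.

We use two operations on block models. \emph{Splitting} replaces every block by $R$ copies and divides the entries of $A$ by $R$. \emph{Adding a small block} $*$ with row $\mu$ means setting
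\[
\pi_*=\varepsilon,\qquad A_{*j}=\mu_j,\qquad A_{j*}=\varepsilon\mu_j/\pi_j,\qquad A_{**}=\varepsilon .
\]
As $\varepsilon\to0$, the influence of the new block on the old ones vanishes.

\section{Proof of the main result}\label{sec_proof}

Fix $b\ge1$ and $w\ge4b^2$. Put $m_r=1+(b-r)w$ for $0\le r\le b$, let $L=\{0,\dots,m_0\}$, and let
\[
\sigma(z)=\max(z,2z)=2\relu(z)-\relu(-z).
\]
We define integer-valued functions on nodes. For $1\le i\le m_0$, let
\[
X_{0,i}(v)=(m_0+1)\,\ell(v)^i-\sum_{j\in L}j^i .
\]
Each of these is injective as a function of the label. A nontrivial linear combination of them is a non-constant polynomial of degree at most $m_0$ with sum zero over $L$. Hence it takes both signs on $L$. For $1\le r\le b$ and $1\le i\le m_r$, let
\begin{equation}\label{eq_target}
Y_{r,i}=\sum_{j=1}^{m_{r-1}}j^{\,i-1}\,\sigma(AX_{r-1,j}),\qquad X_{r,i}=\sigma(AY_{r,i}).
\end{equation}
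The classifier $Q_{b,w}$ accepts $v$ if $X_{b,1}(v)>0$.

\begin{theorem}[Precise form of Theorems~\ref{thm_main} and~\ref{thm_trade}]\label{thm_precise}
\leavevmode
\begin{enumerate}
\item[(a)] A ReLU MPNN of dimension $bw+1$ computes $Q_{b,w}$ in $2b$ layers. For $b<d\le w$, a ReLU MPNN of dimension $d$ computes it in at most $(27b^2w/d)^b$ layers.
\item[(b)] Let $\cN$ be an MPNN of dimension $d$ with $T$ layers, where $d\le b$ or $T<(w/(20d))^b$. Then some block model has a block at all of whose nodes $\cN$ is incorrect for $Q_{b,w}$, with probability tending to one.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm_main} follows by taking $b=d$ and $w=4b^2$.

Part (a) is the easy one, and its first claim is immediate from~\eqref{eq_target}. For the second, form groups $0,\dots,b$ of $\nu=\lfloor d/(b+1)\rfloor$ registers each. We show how to load any batch of at most $\nu$ functions $X_{r,i}$ into group $r$ in $\tau_r$ layers, without changing the higher groups.

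Group $0$ always holds functions $X_{0,i}$, so it determines the label. ReLU networks interpolate arbitrary functions on finite sets, so $\tau_0=1$ suffices. For $r\ge1$, first set group $r$ to zero. Then load the functions $X_{r-1,j}$ into group $r-1$, batch by batch. After each batch, use one layer to add its terms in~\eqref{eq_target} to group $r$. A last layer replaces each $Y_{r,i}$ by $\sigma(AY_{r,i})$.

Since $\nu\ge d/(4b)$ and $m_{r-1}\le2bw$, there are at most $R=9b^2w/d$ batches. So $\tau_r\le R(\tau_{r-1}+1)+2\le3R\tau_{r-1}$, which proves (a).

For the rest of the section, fix an MPNN $\cN$ of dimension $d$ with $T$ layers. We call the functions $X_{r,i}$ with $r<b$ and the functions $Y_{r,i}$ the \emph{items}. Their \emph{degrees} are $2r$ and $2r-1$, respectively. Their definition also makes sense on the blocks of a block model. The model is \emph{balanced} if every nontrivial linear combination of the items is negative on some block.

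\paragraph{Forms.}
Given a finite set $\cC$ of colors, let $M_k$ be the real vector space whose basis is the set of words of length $k+1$ over $\cC$. Elements of $M=\bigoplus_{k\ge0}M_k$ are \emph{forms}, and those in $M_k$ are homogeneous of degree $k$. We put $M_{<k}=\bigoplus_{j<k}M_j$. For $g\ne0$, we write $\lead(g)$ for its nonzero component of highest degree.

Suppose the indices of a matrix $A$ are colored. The \emph{value} of a word of degree $k$ at index $i$ is the sum of $A_{i_0i_1}\cdots A_{i_{k-1}i_k}$ over all sequences $i=i_0,\dots,i_k$ whose colors spell the word. This extends linearly to forms, and it applies to graphs as well as to block models.

Sorting the words by their first letter, we can write each form uniquely as
\[
g=\sum_{c\in\cC}\bigl((\kappa_cg)\,c+c\,\partial_cg\bigr),\qquad \kappa_cg\in\R,\quad\partial_cg\in M,
\]
where $c\,u$ denotes concatenation. At an index $i$ of color $c$, the value of $g$ is $\kappa_cg+A_i(\partial_cg)$. We call $\partial_cg$ the \emph{gradient} of $g$ at $c$. The map $\partial_c$ sends $M_0$ to zero and $M_{k+1}$ to $M_k$. Multiplication by $A$ corresponds to the operation $Ag=\sum_cc\,g$ on forms, for which
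\[
\kappa_c(Ag)=0,\qquad\partial_c(Ag)=g .
\]

\paragraph{Running the network on forms.}
List the neurons of $\cN$ in order, and say that those of $U_t$ have \emph{time} $t$. Append an \emph{output neuron} of time $T$, which applies the identity to the output of $\cN$. Then append the $\sigma$-neurons of~\eqref{eq_target}, in order. The input of each neuron is built from functions of the label and earlier neurons, using linear combinations and $A$.

A \emph{$q$-coloring} of a block model gives each block a color $c=(\ell,c_1,\dots,c_q)$, where $\ell$ is its label and $c_j\in\{+,-,0\}$. It is \emph{complete} if $q$ is the length of our list. We always let $\cC$ be the set of colors that actually occur. Functions of the label, including constants, are regarded as elements of $M_0$.

We define forms $p_j$ and $y_j$ for the input and output of the $j$th neuron. The form $p_j$ is given by the same expression as in the network, and $y_j$ is given by
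\begin{equation}\label{eq_run}
(\kappa_cy_j,\ \partial_cy_j)=
\begin{cases}
\bigl(\ba_\pm(\kappa_cp_j),\ \ba'_\pm\,\partial_cp_j\bigr)&\text{if }c_j=\pm,\\
\bigl(\ba(\kappa_cp_j),\ 0\bigr)&\text{if }c_j=0,
\end{cases}
\end{equation}
where $\ba$ is the activation of this neuron. All these forms have degree less than $K=T+2b+2$. By induction, $\partial_cp_j$ depends on $c$ only through $c_1,\dots,c_{j-1}$, and $\kappa_cp_j$ only through these signs and the label.

A $q$-coloring thus determines $p_1,\dots,p_{q+1}$. When we append another sign, we identify each old color with the sum of its refinements. This identification of forms is injective and preserves degrees, values and gradients. In particular, $p_1,\dots,p_{q+1}$ do not change.

The \emph{walls} of a $q$-coloring are the forms $\lead(\partial_cp_j)$ with $c\in\cC$, $j\le q$ and $\partial_cp_j\ne0$. A row is \emph{generic} if it vanishes on no wall. A row $\mu$ \emph{fits} a color $c$ if, for every $j\le q$, one of the following holds:
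\begin{itemize}
\item $\partial_cp_j=0$ and $c_j=0$;
\item $\partial_cp_j\ne0$, and $\mu(\lead(\partial_cp_j))$ is nonzero and has sign $c_j$.
\end{itemize}
The coloring is \emph{valid} if $A_i$ fits the color of $i$ for every block $i$. It is \emph{saturated} if, for every label, every generic row fits some color in $\cC$ with that label.

A valid coloring describes the behavior of the network on large graphs.

\begin{lemma}\label{lem_limit}
Take a valid complete coloring and a sequence of graphs satisfying~\eqref{eq_deg}. On the nodes of a block of color $c$, the true input of the $j$th neuron tends uniformly to $+\infty$, $-\infty$ or $\kappa_cp_j$, according as $c_j$ is $+$, $-$ or $0$.
\end{lemma}
\begin{proof}
Give each node the color of its block. By~\eqref{eq_deg} and induction on $k$, a form $g\in M_k$ has value $(g(i)+o(1))\Delta^k$ at the nodes of block $i$. Hence $p_j$ has the value $\kappa_cp_j$ if $c_j=0$. Otherwise, by validity, its value has sign $c_j$ and magnitude $\Omega(\Delta)$.

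Call an error negligible if it is uniformly $O(\Delta^{-m})$ for every $m$. By induction on $j$, the true input and output of neuron $j$ differ negligibly from the values of $p_j$ and $y_j$. Indeed, linear combinations and sums over $O(\Delta)$ neighbors keep errors negligible. For the activation, use the local Lipschitz property if $c_j=0$, and the asymptote otherwise.
\end{proof}

The hard block model comes from the next lemma, whose proof we postpone.

\begin{lemma}\label{lem_model}
There is a balanced block model with a valid, saturated, complete coloring such that every nonzero form in $M_{<K}$ has a nonzero value on some block.
\end{lemma}

We fix such a model and derive part (b).

\paragraph{Probes.}
Rule~\eqref{eq_run} turns the items into homogeneous forms of the stated degrees. By validity, the values of these forms on the blocks are the true values of the items. The model is balanced, so the forms are linearly independent. Let $\Gamma_k\subseteq M_k$ be the span of the items of degree $k$, and put $\Gamma_k^+=\Gamma_k+M_{<k}$.

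A row defines a linear functional on $M_{<K}$. By the last property in Lemma~\ref{lem_model}, the linear map from $\R^I$ to the dual of $M_{<K}$ is onto. So the functionals defined by rows form an open set.

This set contains a functional that vanishes on all items. Indeed, let $z_i$ be the vector of the values of all items on block $i$. Since the model is balanced, the convex cone generated by the $z_i$ is the whole space. Writing $-\sum_iz_i$ as a nonnegative combination of the $z_i$ gives a positive combination that equals zero.

After a small change, we obtain a functional $\mu^*$ in the open set that vanishes on all items and on no wall outside $\bigoplus_k\Gamma_k$. From now on, $\mu_k$ denotes the restriction of a functional $\mu$ to $M_k$. Choose open balls $\Omega_k$ around the $\mu_k^*$ so small that $\prod_k\Omega_k$ lies in the open set and
\begin{equation}\label{eq_wall}
\text{every wall in $M_k\setminus\Gamma_k$ has constant sign on $\Omega_k$.}
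\end{equation}
A \emph{probe} is an element of $\prod_k\Omega_k$ that vanishes on no wall. Walls are homogeneous, so the components $\mu_k$ of a probe can be chosen independently of each other. The items are independent and vanish at $\mu^*$, so $\mu_k$ can have any prescribed signs on the items of degree $k$.

By saturation, a probe $\mu$ fits a color $c(\ell,\mu)\in\cC$ for every label $\ell$. The signs of this color are determined one after another, and neither they nor the gradients of the neurons depend on $\ell$. We fix a label $\ell$ and write $\partial_\mu=\partial_{c(\ell,\mu)}$.

We will need the gradients of the wide sums. Let $\gamma=\sum_i\alpha_iY_{r,i}$ be nonzero and put $\beta_j=\sum_i\alpha_ij^{i-1}$. Then
\begin{equation}\label{eq_grad}
\partial_\mu\gamma=\sum_{j=1}^{m_{r-1}}\beta_j\lambda_jX_{r-1,j},\qquad
\lambda_j=\begin{cases}2&\text{if }\mu(X_{r-1,j})>0,\\1&\text{otherwise.}\end{cases}
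\end{equation}
A nonzero polynomial of degree below $m_r$ has fewer than $m_r$ roots, so more than $w$ of the $\beta_j$ are nonzero. In particular, $\partial_\mu$ maps $\Gamma_{2r-1}$ injectively into $\Gamma_{2r-2}$. Let $\Lambda(\gamma)$ be the span of the $X_{r-1,j}$ with $\beta_j\ne0$. Then $\dim\Lambda(\gamma)>w$. Changing one $\lambda_j$ at a time shows that the forms $\partial_\mu\gamma$ span $\Lambda(\gamma)$ as $\mu_{2r-2}$ varies.

\paragraph{What the registers can hold.}
Let $V_t\subseteq M$ be the span of the $d$ forms that represent the registers of $f^{(t)}$. For $0\le t\le s\le T$ and a probe $\mu$, put
\[
H[t,s]=V_t+\dots+V_s,\qquad E_t^\mu=\partial_\mu V_t+V_t .
\]
One may read $\partial_\mu V_t$ as what a node remembers at time $t$, and $H[t,s]$ as what it hears from its neighbors between times $t$ and $s$.

\begin{lemma}\label{lem_flow}
Let $\mu$ be a probe.
\begin{enumerate}
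\item[(i)] If neuron $j$ has time $t$, then $\partial_\mu p_j\in E_t^\mu$. For $t\le s$, both $E_s^\mu$ and $\partial_\mu H[t,s]$ lie in $\partial_\mu V_t+H[t,s]$.
\item[(ii)] Let $\mu'$ be a probe that equals $\mu$ in all degrees above $k$, and let $D=\partial_\mu-\partial_{\mu'}$. Then $DV_t\subseteq\Gamma_k^+$ for all $t$, and $DV_{t+1}\subseteq DV_t+(E_t^\mu\cap\Gamma_k^+)$ for $t<T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inputs of $U_t$ are forms $g$ and $Ag$ with $g\in V_t$. Their gradients lie in $E_t^\mu$. By~\eqref{eq_run}, a neuron only multiplies a gradient by a scalar. So all neurons of time $t$ have gradients in $E_t^\mu$, and $\partial_\mu V_{t+1}\subseteq E_t^\mu$. Iterating gives (i).

For (ii), note that $DV_0=0$. Assume $DV_t\subseteq\Gamma_k^+$, and put $Z=DV_t+(E_t^\mu\cap\Gamma_k^+)\subseteq\Gamma_k^+$. As $D(Ag)=0$, the map $D$ sends the inputs of $U_t$ into $Z$. It suffices to show, for each neuron $j$ of $U_t$, that $Dp_j\in Z$ implies $Dy_j\in Z$.

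Let $u=\partial_\mu p_j$ and $u'=\partial_{\mu'}p_j$, and let $\lambda,\lambda'$ be the scalars by which~\eqref{eq_run} multiplies them. Then
\[
Dy_j=\lambda'Dp_j+(\lambda-\lambda')u .
\]
If $u\in\Gamma_k^+$, we are done by (i). Otherwise we show that $\lambda=\lambda'$, using $u-u'\in\Gamma_k^+$. If $u$ has degree above $k$, then $\lead(u)=\lead(u')$, and the two probes agree on this form. If $u$ has degree $k$, then $\lead(u)$ and $\lead(u')$ are walls in $M_k\setminus\Gamma_k$ whose difference lies in $\Gamma_k$. So $\mu^*$ has the same value on both. By~\eqref{eq_wall}, $\mu(\lead(u))$ and $\mu'(\lead(u'))$ have the same sign. In either case both probes select the same asymptote.
\end{proof}

Let $k\ge1$. We say that a nonzero $\gamma\in\Gamma_k$ \emph{fires} at time $s$ under $\mu$ if $\gamma\in E_s^\mu+M_{<k}$. By Lemma~\ref{lem_flow}(ii), applied with $k-1$, this depends only on the components of $\mu$ of degree at least $k$. We measure the number of items heard during an interval by
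\[
\rho_k[t,s]=\dim\bigl(\Gamma_k\cap(H[t,s]+M_{<k})\bigr).
\]
The next lemma says that many items of one degree can be heard only if many items of the lower degrees are heard too.

\begin{lemma}\label{lem_count}
Let $1\le r<b$ and $k=2r-1$, and let the probe $\mu$ be positive on all $Y_{r,i}$. Let $\Phi[t,s]$ be the span of the elements of $\Gamma_k$ that fire under $\mu$ at times in $[t,s]$. Then
\[
\rho_{k+1}[t,s]\le\dim\Phi[t,s]+d,\qquad
\dim\Phi[t,s]\le\rho_k[t,s]+d,\qquad
\rho_k[t,s]\le\rho_{k-1}[t,s]+d .
\]
\end{lemma}
\begin{proof}
Let $\mu'$ differ from $\mu$ only in degree $k$ and be negative on all $Y_{r,i}$. Then $D=\partial_\mu-\partial_{\mu'}$ maps $X_{r,i}$ to $Y_{r,i}$, and it maps $M_{<k+1}$ into $M_{<k}$. So $DH[t,s]+M_{<k}$ contains a subspace of $\Gamma_k$ of dimension $\rho_{k+1}[t,s]$. By Lemma~\ref{lem_flow}(ii),
\[
DH[t,s]\subseteq DV_t+\Phi[t,s]+M_{<k}.
\]
Comparing dimensions modulo $M_{<k}$ gives the first inequality.

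By Lemma~\ref{lem_flow}(i), $\Phi[t,s]\subseteq\partial_\mu V_t+H[t,s]+M_{<k}$, which gives the second. Finally, $\partial_\mu$ maps $\Gamma_k\cap(H[t,s]+M_{<k})$ injectively into $\Gamma_{k-1}\cap(\partial_\mu V_t+H[t,s]+M_{<k-1})$, which gives the third.
\end{proof}

\paragraph{The top item must fire.}
Let $Y=Y_{b,1}$, which spans $\Gamma_{2b-1}$. Take probes $\mu,\mu'$ that differ only in degree $2b-1$, with $\mu(Y)>0>\mu'(Y)$. The colors $c=c(\ell,\mu)$ and $c'=c(\ell,\mu')$ occur in the model. By Lemma~\ref{lem_limit}, on large graphs satisfying~\eqref{eq_deg}, $Q_{b,w}$ accepts the nodes of color $c$ and rejects those of color $c'$.

Suppose that $Y$ never fires under $\mu$. We claim that $c$ and $c'$ have the same signs on all neurons of $\cN$ and on the output neuron. If their signs agree before such a neuron $j$, then $\partial_cp_j=\partial_{c'}p_j$. If this gradient is zero, both signs are $0$. Otherwise its leading part is not in $\Gamma_{2b-1}$, since it would fire by Lemma~\ref{lem_flow}(i). Then the signs agree, by the choice of $\mu'$ or by~\eqref{eq_wall}.

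By Lemma~\ref{lem_limit}, the output of $\cN$ has the same limit in $[-\infty,\infty]$ on a block of color $c$ and on a block of color $c'$. If the limit is below $1$, then $\cN$ is eventually incorrect on the whole first block. Otherwise it is eventually incorrect on the whole second block. This is the conclusion of (b).\footnote{If all activations are piecewise linear with finitely many pieces, the errors in Lemma~\ref{lem_limit} are eventually zero. The outputs on the two blocks are then equal or tend to the same infinity. For such networks the theorem therefore holds for classification by any threshold, with no gap.}

We may thus assume that $Y$ fires under $\mu$ at some time $s_b$. We will show that then $d>b$ and $T\ge(w/(20d))^b$, contrary to the hypothesis of (b).

All gradients of $V_0$ vanish. So Lemma~\ref{lem_flow}(i) gives $E^\mu_{s_b}\subseteq H[0,s_b]$, and it shows that $H[0,s_b]$ is closed under the gradient of every probe. Hence
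\begin{equation}\label{eq_top}
Y\in H[0,s_b]+M_{<2b-1},\qquad\Lambda(Y)\subseteq H[0,s_b]+M_{<2b-2}.
\end{equation}

\paragraph{The bound on the dimension.}
Assume $d\le b$. We keep the components of $\mu$ of degree at least $2b-1$ and choose the others from the top down. For $r=b,\dots,1$ we also choose a nonzero $\gamma_r\in\Gamma_{2r-1}$ and an interval $[t_r,s_r]$ contained in the previous one. With $k=2r-1$, we require:
\begin{enumerate}
\item[(I)] $\gamma_r$ fires at time $s_r$ under $\mu$;
\item[(II)] $\gamma_r\notin H[t_r,s_r]+M_{<k}$ \ or \ $\partial_\mu\gamma_r\notin H[t_r,s_r]+M_{<k-1}$;
\item[(III)] $\rho_{k-1}[t_r,s_r]\ge3br$.
\end{enumerate}
These conditions involve only components of $\mu$ of degree at least $k-1$, so later choices do not affect them.

We first achieve (I) and (III) with a provisional left end $t^*$. For $r=b$, take $\gamma_b=Y$ and $t^*=0$, and use~\eqref{eq_top}. For $r<b$, choose $\mu_k$ positive on all $Y_{r,i}$ and let $t^*=t_{r+1}$. By Lemma~\ref{lem_count} and (III) for $r+1$,
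\[
\dim\Phi[t^*,s_{r+1}]\ge3b(r+1)-d>0 .
\]
Let $s_r$ be the last time in $[t^*,s_{r+1}]$ at which an element of $\Gamma_k$ fires, and let $\gamma_r$ be such an element. Then $\Phi[t^*,s_r]=\Phi[t^*,s_{r+1}]$, so Lemma~\ref{lem_count} gives $\rho_{k-1}[t^*,s_r]\ge3b(r+1)-3d\ge3br$.

Next we move the left end to achieve (II). Call $t\le s_r$ \emph{early} if
\[
\gamma_r\in H[t,s_r]+M_{<k}\quad\text{and}\quad\Lambda(\gamma_r)\subseteq H[t,s_r]+M_{<k-1}.
\]
The time $s_r$ is not early, because $\dim\Lambda(\gamma_r)>w>d$. Let $t_r$ be the first time in $[t^*,s_r]$ that is not early. If $t_r=t^*$, then (III) is already proved. Otherwise $t_r-1$ is early, and dropping $V_{t_r-1}$ loses at most $d$ dimensions. So $\rho_{k-1}[t_r,s_r]\ge w-d\ge3b^2$, and (III) holds again. Since $t_r$ is not early and the possible gradients of $\gamma_r$ span $\Lambda(\gamma_r)$, some choice of $\mu_{k-1}$ satisfies (II).

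The probe $\mu$ is now fixed, and $t=t_1$ lies in all the intervals. We find $b+1$ linearly independent elements of $V_t$, one for each level and one for the label.

Fix $r$ and put $k=2r-1$. We claim that there is a form $u_r$ of degree at most $k$ with
\begin{equation}\label{eq_stored}
u_r\in\partial_\mu V_t+H[t,s_r],\qquad u_r\notin H[t,s_r]+M_{<k-1}.
\end{equation}
If $\gamma_r\notin H[t,s_r]+M_{<k}$, use (I) to take $u_r\in E^\mu_{s_r}$ with leading part $\gamma_r$. Otherwise some $h\in H[t,s_r]$ has leading part $\gamma_r$. As $H[t,s_r]\subseteq H[t_r,s_r]$, the second alternative in (II) must hold, and we take $u_r=\partial_\mu h\in\partial_\mu\gamma_r+M_{<k-1}$. In both cases the first part of~\eqref{eq_stored} follows from Lemma~\ref{lem_flow}(i). Choose $g_r\in V_t$ with $\partial_\mu g_r-u_r\in H[t,s_r]$.

For the label, use (III) with $r=1$ to get a nonzero $g\in\Gamma_0\cap H[t,s_1]$. This form is a non-constant function of the label, so $g(\ell)\ne g(\ell')$ for some $\ell'$. Put $\delta=\kappa_{c(\ell,\mu)}-\kappa_{c(\ell',\mu)}$. These two colors have the same signs. So for each neuron $j$ there is a scalar $\lambda$ with
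\[
(\partial_\mu y_j,\,\delta y_j)=\lambda\,(\partial_\mu p_j,\,\delta p_j).
\]
If the sign is $\pm$, then $\lambda=\ba'_\pm$. If it is $0$, both gradients vanish, and $\lambda$ is a difference quotient of $\ba$ (or arbitrary, if $\delta p_j=0$). Moreover, $\delta$ vanishes on constants and on all forms $Ah$.

The proof of Lemma~\ref{lem_flow}(i) therefore applies to the pair $(\partial_\mu,\delta)$. It yields $g_0\in V_t$ with $\delta g_0=\delta g$ and $\partial_\mu g_0-\partial_\mu g\in H[t,s_1]$. As $\delta g\ne0$ and $\partial_\mu g=0$, we have $g_0\ne0$ and $\partial_\mu g_0\in H[t,s_1]$.

Suppose that $\alpha_0g_0+\dots+\alpha_rg_r=0$ with $\alpha_r\ne0$. Then $r\ge1$. Applying $\partial_\mu$ and using $s_1\le\dots\le s_r$, we get
\[
\alpha_1u_1+\dots+\alpha_ru_r\in H[t,s_r].
\]
The forms $u_1,\dots,u_{r-1}$ have degree at most $2r-3$. So $u_r\in H[t,s_r]+M_{<2r-2}$, contradicting~\eqref{eq_stored}. Thus $g_0,\dots,g_b$ are independent, which is impossible when $d\le b$.

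\paragraph{The bound on the number of layers.}
We may assume $w\ge20d$, since $T\ge1$. Call an interval \emph{$r$-rich} if its value of $\rho_{2r}$ is at least $w/2-d$. By~\eqref{eq_top}, the interval $[0,T]$ is $(b-1)$-rich. We show that, for $1\le r<b$, an $r$-rich interval contains at least $w/(20d)$ disjoint $(r-1)$-rich intervals.

Use the notation of Lemma~\ref{lem_count}. An $r$-rich interval has $\dim\Phi\ge w/2-2d$, and a single time contributes at most $2d$ dimensions. Scan the interval and cut off a piece whenever the current piece reaches $\dim\Phi\ge3d$. Each piece has $\dim\Phi<5d$, and the remainder has $\dim\Phi<3d$. So the number of pieces is at least $(w/2-5d)/(5d)\ge w/(20d)$.

Let $[t,s]$ be one of the pieces. By Lemma~\ref{lem_count}, the space $\Gamma_k\cap(H[t,s]+M_{<k})$ has a subspace $P$ of dimension $2d$. Represent its elements by their vectors $\beta$ from~\eqref{eq_grad}. Nonzero vectors have more than $w$ nonzero entries, so the representation stays injective after deleting any $w$ coordinates. We can thus greedily choose disjoint sets $S_1,\dots,S_J$ of $2d$ coordinates each, with $2dJ>w$, such that $P$ projects onto each $\R^{S_i}$.

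Let $\mu^0$ be a probe that is negative on all $X_{r-1,j}$. Let $\mu^i$ be a probe that is positive on $X_{r-1,j}$ exactly for $j\in S_i$. By~\eqref{eq_grad}, $(\partial_{\mu^i}-\partial_{\mu^0})P$ is the span of the $X_{r-1,j}$ with $j\in S_i$. By Lemma~\ref{lem_flow}(i), all these $2dJ$ items lie in
\[
\partial_{\mu^0}V_t+\dots+\partial_{\mu^J}V_t+H[t,s]+M_{<k-1}.
\]
Hence $\rho_{k-1}[t,s]\ge2dJ-(J+1)d>w/2-d$, so the piece is $(r-1)$-rich.

Finally, a $0$-rich interval contains at least $(w/2-d)/d\ge9w/(20d)$ times. Therefore $T+1\ge9(w/(20d))^b$, and so $T\ge(w/(20d))^b$. This proves Theorem~\ref{thm_precise}, given Lemma~\ref{lem_model}.

\begin{proof}[Proof of Lemma~\ref{lem_model}]
Splitting does not change the values of items or forms, and these values depend continuously on $A$. Validity consists of finitely many strict inequalities. Balancedness is also an open condition, by compactness of the unit sphere of coefficient vectors. So both survive splitting and small perturbations.

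\emph{Step 1: a balanced model.} We first find, for each degree $k$, a model in which every nontrivial combination of the items of degree $k$ is negative somewhere. For $k=0$, take one block per label. Given a model for $k$, the cone argument used for $\mu^*$ shows that rows attain every vector of values on the items of degree $k$. The map $\sigma$ is a bijection, and the matrices $(j^{i-1})$ in~\eqref{eq_target} have full row rank. So by adding a small block we can approximate any vector of values of the items of degree $k+1$. Doing this for all unit vectors and their negatives gives a model for $k+1$.

Multiplying $A$ by $\theta>0$ multiplies the items of degree $k$ by $\theta^k$. Taking $\theta$ large, we see that every nontrivial combination of all the items is negative on some block of some model. By compactness, finitely many models serve all combinations. Include among them a model with all labels, place their matrices along a diagonal, and add $\varepsilon\pi_j$ to each entry $(i,j)$. For small $\varepsilon$, the result is a balanced model in which all labels occur.

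\emph{Step 2: generic perturbations.} Consider a colored model and finitely many nonzero forms $g\in M_{<K}$. We claim that, after splitting and an arbitrarily small perturbation,
\begin{enumerate}
\item[(1)] the words of degree below $K$ have linearly independent vectors of values;
\item[(2)] $A_i(g)\ne0$ for every block $i$ and each of the given forms $g$.
\end{enumerate}
Split so that every color has sufficiently many blocks. The matrices of block models are those with $A_{ij}=B_{ij}\pi_j$, where $B$ is symmetric and $B,\pi$ are positive. Each condition says that some polynomial in the entries of $A$ is nonzero; for (1), it is a Gram determinant. It suffices to show that none of these polynomials vanishes identically in $(B,\pi)$.

The adjacency matrix of a disjoint union of directed paths is a limit of matrices $(B_{ij}\pi_j)$ with $B$ symmetric. To see this, let $h(j)$ be the position of $j$ on its path. Set $\pi_j=\varepsilon^{-h(j)}$, set $B_{ij}=B_{ji}=\varepsilon^{h(j)}$ for each edge $i\to j$, and set the other entries to zero. Then $A_{ij}=1$ and $A_{ji}=\varepsilon$ on each edge. So it is enough to satisfy each condition by a union of paths.

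For (1), take one path spelling each word of degree below $K$. A word has value $1$ at the start of a path if it is a prefix of the word of that path, and value $0$ otherwise. This matrix of values is triangular with unit diagonal. For (2), take such paths avoiding $i$. The form $g$ is nonzero at the start of one of them, and we prepend $i$ to that path.

\emph{Step 3: saturation.} We prove by induction on $q$ that there is a set $\cC_q$ with two properties. First, some balanced model has a valid $q$-coloring with color set $\cC_q$. Second, every such coloring of a balanced model is saturated. For $q=0$, take $\cC_0=L$ and use Step 1.

Given $\cC_q$, the forms $p_1,\dots,p_{q+1}$ are determined. Consider all valid $(q+1)$-colorings of balanced models that have color set $\cC_q$ after deleting the last sign. Such colorings exist: apply Step 2 to the leading parts of the nonzero gradients $\partial_cp_{q+1}$, and append the sign that each block prescribes. Let $\cC_{q+1}$ be maximal under inclusion among their color sets.

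Take one of these colorings with color set $\cC_{q+1}$, a label, and a generic row $\mu$. By induction, $\mu$ fits some $c\in\cC_q$ with this label. Extend $c$ to $c^+$ by the sign that $\mu$ prescribes for neuron $q+1$, and add a small block with row $\mu$ and color $c^+$. The truncated color set is still $\cC_q$, so $p_1,\dots,p_{q+1}$ are unchanged. By continuity, the enlarged model is balanced and its coloring is valid. By maximality, $c^+\in\cC_{q+1}$. This completes the induction.

Finally, take a complete coloring given by Step 3 and apply Step 2 to obtain (1). The model stays balanced, and the coloring stays valid with the same color set. Hence it is still saturated.
\end{proof}

\section{Two labels, general simulations and gates}\label{sec_ext}

The classifiers above use a number of labels that grows with $b$. At a small additive loss, two labels are enough.

\begin{theorem}
For every $d\ge1$ there is a node classifier on graphs with two labels that is computed by a ReLU MPNN of dimension $d+3$ and by no MPNN of dimension $d$.
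\end{theorem}
\begin{proof}
Let $b=d+1$ and $w=4b^2$. Let $x(v)$ and $y(v)$ be the numbers of neighbors of $v$ with the first and the second label. Put $h_j=\relu(x-jy)$, and use~\eqref{eq_target} with
\[
X_{0,i}=h_{4i}-2h_{4i+1}+2h_{4i+3}-h_{4i+4}.
\]
For the upper bound, take groups of one register, and keep the indicator of the first label in an extra register. To load $X_{0,i}$, first set group $0$ to the constant $1$. The next layer then sees $x$ and $x+y$ and computes $X_{0,i}$. The rest is as before, and the dimension is $b+2$.

For the lower bound, insert the neurons $h_j$ into our list before the $\sigma$-neurons. The items are again homogeneous, with all degrees increased by one. The proof in Section~\ref{sec_proof} used the particular choice of the $X_{0,i}$ in only two places.

The first is the base case of Step 1 in Lemma~\ref{lem_model}. Now we start with one block per label and add small blocks with rows $(4i+1,1)$ and $(4i+3,1)$ for all $i$. On these blocks, the vector $(X_{0,j})_j$ is close to the $i$th unit vector and to its negative, as required. The second place is the construction of $g_0$, which we omit. The forms $g_1,\dots,g_b$ are still independent, so every network that computes the classifier has dimension at least $b$.
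\end{proof}

The recursive evaluation in Theorem~\ref{thm_precise}(a) extends to all ReLU MPNNs. We combine it with running maxima and minima, as in~\cite{hanin}.

\begin{proposition}\label{prop_sim}
For every ReLU MPNN with $T$ layers there is a ReLU MPNN of dimension $3T+1$ with the same output at every node of every graph.
\end{proposition}
\begin{proof}
Every function on $L$ is a difference of two injective functions. So we may assume that each coordinate of $f^{(0)}$ is injective in the label. One register can then hold these coordinates in turn without losing the label.

Suppose that each coordinate of $f^{(t)}$ can be loaded using $3t+1$ registers, leaving the others unchanged. Every continuous piecewise affine function on $\R^m$ with finitely many pieces is a finite maximum of finite minima of affine functions~\cite{ovchinnikov}. Apply this to a coordinate of $U_t$. To evaluate one affine function of $(f^{(t)},Af^{(t)})$, load the coordinates of $f^{(t)}$ one at a time and add their contributions to a new register. Two more new registers hold the running minimum and the running maximum. This loads a coordinate of $f^{(t+1)}$ using $3t+4$ registers.
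\end{proof}

Lemma~\ref{lem_flow}(ii) expresses that a node cannot switch an unbounded quantity on or off by a stored bit. A multiplicative gate can do this, and it makes the hierarchy collapse.

\begin{proposition}
Let $\cN$ be a ReLU MPNN whose encoding, weights and biases are integers. If update networks may use products of two numbers as well as ReLU, then some MPNN of dimension $3$ has the same output as $\cN$ at every node of every graph.
\end{proposition}
\begin{proof}
Process the neurons of $\cN$ in order. The first register holds an integer that encodes the label and, for each processed neuron, the bit saying whether its input is positive. The output of a ReLU is its input times this bit. So the input of the next neuron is a finite sum of terms
\[
g_0\cdot A\bigl(g_1\cdot A(\cdots Ag_k)\bigr),
\]
where each $g_i$ is a function of the first register. This register takes finitely many values, so each $g_i$ is computed by a ReLU network.

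The second register evaluates one term at a time, from the inside out, and the third adds up the terms. The sum $z$ is an integer, so the new bit is $\relu(z)-\relu(z-1)$. We append it to the first register. At the end, the output of $\cN$ is evaluated as a sum of the same kind.
\end{proof}

\section{Conclusion and future work}

One real number per node is enough to tell apart all graphs that message passing can tell apart. With the usual update networks, no fixed number of them is enough to compute all classifiers that message passing can compute. Each additional coordinate adds expressive power, and a dimension that is sufficient in principle may still cost exponentially many layers.

These results concern one network used on graphs of all sizes. The hard block model depends on the network, and we do not bound the size at which the errors begin. Unbounded degrees are necessary. Under a degree bound, each round of the WL test has finitely many labels, and update networks can interpolate on these in dimension one.

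Several questions remain. Our lower bounds do not cover normalization layers, slowly saturating activations such as the arctangent, mean or max aggregation, or graph-level readout. Which of these preserve the hierarchy? Do gated MPNNs have a hierarchy of their own, witnessed by other classifiers? Finally, where between $\lfloor T/2\rfloor+1$ and $3T+1$ lies the exact dimension needed to simulate all $T$-layer ReLU MPNNs?

\end{document}
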